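\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath,amsthm}

\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wind}{\mathrm{wind}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact Conditions for Fixed-Order and Robust Stabilization of
Undamped Single-Input Single-Output Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask when one linear time-invariant controller stabilizes a compact
connected family of undamped single-input single-output plants of
equal order, such as a mass-spring system with uncertain masses and
stiffnesses. Here undamped means that the transfer function is even
and strictly proper. The parameters may enter nonlinearly, and sensor
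and actuator need not be collocated. We prove that order $m$ suffices
if and only if, for some choice of at most $m-1$ frequencies besides
$0$ and $\infty$, an explicit Toeplitz matrix built from the envelope
of the frequency responses has the right inertia. The controller is
then found by solving linear equations. For a single plant, the least
stabilizing order is one plus the least number of sign changes of a
function satisfying explicit orthogonality relations. If the responses
omit some real value at every frequency, then a controller of
unrestricted order exists if and only if no undamped plant of lower
order fits inside the envelope. Exact tolerances follow for a
three-mass chain under third-order control and for the inverted
pendulum on a cart.
\end{abstract}

\section{Problem Statement}

A frictionless system of masses and springs, driven by one force and
observed through one position, has a transfer function that is even in
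the Laplace variable $s$. Accordingly, we call
\[
G(s)=\frac{b(\lambda)}{a(\lambda)},\qquad \lambda=-s^2,
\]
an \emph{undamped plant with $N$ modes} if $a$ and $b$ are coprime real
polynomials, $a$ is monic of degree $N$, and $\deg b<N$. The poles need
not be imaginary, so linearized inverted pendula are included. The only
plant with no modes is $G=0$. The two-mass-spring benchmark \cite{WB}
with unit parameters has $a=\lambda^2-2\lambda$ and $b=1$.

A controller of order $m$ is a pair of real polynomials $x,y$, with $x$
monic of degree $m$ and $\deg y\le m$. It stabilizes $G$ if all roots of
\[
p(s)=a(-s^2)\,x(s)+b(-s^2)\,y(s)
\]
have negative real part. Henrion and Overton \cite{HO} showed that the
benchmark needs order two, and found a second-order controller with
locally maximal decay rate. They also observed that this controller is
fragile. Their example raises two general questions: what determines
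the order that an undamped plant needs, and how much uncertainty can a
given order tolerate?

Throughout, $\PP$ is a nonempty set of undamped plants with the same
number $N\ge1$ of modes, and $\PP$ is \emph{compact and connected} in
the space of coefficients of $(a,b)$. Nothing else is assumed about the
way the uncertainty enters. The problem is to decide whether one
controller, of order $m$ or of any order, stabilizes all of $\PP$.

For a single plant of order $n$, a controller of order $n-1$ places the
poles arbitrarily \cite{Dorato}. Order $n-2$ imposes one affine
constraint on $p$, and this case was solved in \cite{BGMO}. The related
problem of static output feedback stabilization is NP-hard
\cite{Lofberg,ACNT}. For uncertain plants, the standard fixed-order
conditions, such as those of \cite{HSK}, are only sufficient. Without a
bound on the order, there are exact results for an uncertain gain
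\cite{KT} and for negative imaginary plants, which model collocated
structures \cite{LP,KZL}. Uncertainty that enters affinely from a convex
set leads to an infinite-dimensional convex problem \cite{RM,GR}.

Section \ref{band} reduces $\PP$ to a band between two phase curves.
Section \ref{fixed} proves the main result, a necessary and sufficient
condition for stabilizing $\PP$ at each order $m$. Section
\ref{single} deduces a formula for the least order when $\PP$ is a
single plant. Section \ref{any} shows that, if the frequency responses
omit a real value at each frequency, the only obstruction to
stabilization is a plant with fewer modes inside the band. Section
\ref{examples} computes exact tolerances in examples, and Section
\ref{conclusions} discusses the scope of the results.

\section{The Phase Band}\label{band}

The substitution $s=(1-z)/(1+z)$ maps the closed unit disk onto the
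closed right half-plane together with $\infty$. For $z=e^{i\theta}$ we
have $\lambda=\tan^2(\theta/2)$, so $\theta\in[0,\pi]$ stands for the
frequency $\omega=\tan(\theta/2)$. We represent plant and controller by
the vectors
\[
v=(1+\lambda)^{-N}\big(a(\lambda),\,b(\lambda)\big),\qquad
u=(1+z)^m\big(x(s),\,y(s)\big).
\]
Since $1+\lambda=4z/(1+z)^2$, the vector $v$ is a Laurent polynomial in
$z$. By coprimeness it has a pole of order exactly $N$ at $z=0$, and it
vanishes at no other point. On the unit circle it is a real cosine
polynomial, equal to $(1,0)$ at $\theta=\pi$. We regard functions on
the circle as functions of $\theta$ when convenient.

With $v\cdot u=v_1u_1+v_2u_2$ we have
$(1+z)^{2N+m}p(s)=4^Nz^Nv\cdot u$. So the stabilizing controllers of
order $m$ correspond, up to a scalar, to the pairs $u$ of real
polynomials of degree at most $m$ such that
\begin{equation}\label{stab}
z^N\,v\cdot u\neq0\quad\mbox{for }|z|\le1.
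\end{equation}
The condition at $z=-1$ says that $\deg x=m$. In particular, if one
order suffices then so does every higher order. By compactness, the
validity of (\ref{stab}) on all of $\PP$ survives small changes in $u$.

Let $\zeta(f)$ denote the number of zeros of a polynomial $f$ in the
open disk. If $v\cdot u$ does not vanish on the circle, then
\begin{equation}\label{wind}
\zeta(z^Nv\cdot u)=N+\wind(v\cdot u),
\end{equation}
where $\wind$ is the winding number about $0$. A constant $u$ makes
$v\cdot u$ real on the circle, so order $0$ never suffices.

Put $e(\phi)=(\cos\phi,\sin\phi)$ and write $v=|v|\,e(\phi_v(\theta))$,
where $\phi_v$ is continuous on $[0,\pi]$ and $\phi_v(\pi)=0$. Then
$\tan\phi_v(\theta)=G(i\omega)$, and $\phi_v(\theta)$ is jointly
continuous in $v$ and $\theta$. As $\PP$ is compact and connected,
\[
\{\phi_v(\theta):v\in\PP\}=[\phi_-(\theta),\phi_+(\theta)]
\]
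for two continuous functions $\phi_\pm$. This is the \emph{phase band}.
We call $\theta$ \emph{free} if $\phi_+(\theta)-\phi_-(\theta)<\pi$.
Equivalently, the value set
\[
\VV(\omega)=\{G(i\omega):G\in\PP\}\subset\R\cup\{\infty\}
\]
omits some real number.

To a controller we attach the sine polynomial
\begin{equation}\label{D}
D_u(\theta)=\Im(\bar u_1u_2)=\sin\theta\;d(\cos\theta),
\qquad \deg d\le m-1.
\end{equation}
It vanishes where the Nyquist plot of $y/x$ meets the real axis. Since
$v$ is real, $v\cdot u$ can vanish on the circle only at zeros of $D_u$.

\section{Fixed-Order Controller Design}\label{fixed}

A \emph{grid of length $r\ge1$} consists of free points
$0=\theta_0<\theta_1<\dots<\theta_r=\pi$ and alternating signs
$\eps_j=(-1)^j\eps_0$, where $\eps_0=\pm1$. Put $c_0=c_r=1$, and
$c_j=2$ for $0<j<r$. Define
\[
w_j=\prod_{l\ne j}|\cos\theta_j-\cos\theta_l|^{-1},\qquad
C_j=\big[\cos((k-l)\theta_j)\big]_{k,l=0}^{r-1}.
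\]
For a vector $\chi=(\chi_0,\dots,\chi_r)$ with no entry in
$\pi\mathbb{Z}$, define a symmetric Toeplitz matrix and an integer by
\[
T(\chi)=-\sum_{j=0}^r\eps_jw_j\cot\chi_j\;C_j,\qquad
\nu(\chi)=\sum_{j=0}^r\eps_jc_j\Big\lfloor\frac{\chi_j}{\pi}\Big\rfloor
-n_{\le}\big(T(\chi)\big),
\]
where $n_\le$ counts the eigenvalues that are negative or zero. We
evaluate $\nu$ alternately on the two edges of the band. Let
\[
\chi_j(\eta)=\begin{cases}
\phi_-(\theta_j)-\eta&\mbox{if }\eps_j=1,\\
\phi_+(\theta_j)-\pi+\eta&\mbox{if }\eps_j=-1,
\end{cases}
\qquad \nu^*=\lim_{\eta\downarrow0}\nu(\chi(\eta)).
\]
We call $\nu^*$ the \emph{index} of the grid. We shall see that
$\nu(\chi(\eta))=\nu^*$ for all small $\eta>0$.

\begin{theorem}\label{main}
Let $\PP$ be a compact connected family of undamped plants with $N$
modes. Every grid has index at most $N$. A controller of order $m$
stabilizing all of $\PP$ exists if and only if some grid of length
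$r\le m$ has index $N$.
\end{theorem}

The proof takes four lemmas, and it produces the controller as a
solution of the linear equations (\ref{interp}) below. We identify a
complex polynomial $f$ of degree less than $r$ with its column of
coefficients. Then
\[
2f^*C_jg=(\bar fg)(\theta_j)+(\bar fg)(-\theta_j).
\]
Hence $C_j$ is positive semidefinite of rank at most $c_j$, and
$\sum_jw_jC_j$ is positive definite.

\begin{lemma}\label{mono}
If $\eps_j\chi_j\le\eps_j\chi_j'$ for all $j$, then
$\nu(\chi)\le\nu(\chi')$.
\end{lemma}

\begin{proof}
Change one entry at a time. If $\lfloor\chi_j/\pi\rfloor$ stays the
same, then $-\eps_j\cot\chi_j$ does not decrease, so $n_\le(T)$ does not
increase. Otherwise the sum in $\nu$ grows by at least $c_j$. Meanwhile
$T$ changes by a matrix of rank at most $c_j$, so $n_\le(T)$ grows by
at most $c_j$.
\end{proof}

Call $\chi$ \emph{admissible} if it has no entry in $\pi\mathbb{Z}$ and
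\begin{equation}\label{adm}
\phi_+(\theta_j)-\pi<\chi_j<\phi_-(\theta_j),\qquad j=0,\dots,r.
\end{equation}
The grid points are free, so $\chi(\eta)$ is admissible for small
$\eta$. By Lemma \ref{mono}, the bounded integer $\nu(\chi(\eta))$ is
monotone in $\eta$, hence constant for small $\eta$. The same lemma
gives $\nu(\chi)\le\nu^*$ for every admissible $\chi$.

Call a real polynomial pair $u$, of any degree, \emph{adapted} to the
grid if the zeros of $D_u$ in $[0,\pi]$ are exactly the $\theta_j$, they
are simple, and $D_u$ has sign $\eps_j$ on $(\theta_j,\theta_{j+1})$.
We impose the interpolation conditions
\begin{equation}\label{interp}
e(\chi_j)\cdot u(e^{i\theta_j})=0,\qquad j=0,\dots,r.
\end{equation}
Suppose that $u$ is adapted, $\chi$ is admissible and (\ref{interp})
holds. Then $u_1$ has no zero on the circle. Indeed, such a zero would
be one of the points $e^{\pm i\theta_j}$. By (\ref{interp}) it would
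also be a zero of $u_2$, and hence a double zero of $D_u$. Thus
$K=u_2/u_1$ is finite on the circle, $\Im K$ has the sign of $D_u$, and
$K(\pm\theta_j)=-\cot\chi_j$.

The next lemma is a form of the Nyquist criterion. Similar counts are
used in PID design \cite{DHB}, with the roles of plant and controller
exchanged.

\begin{lemma}\label{count}
Let $u$ be adapted, let $\chi$ be admissible, and assume
(\ref{interp}). Then for every $v\in\PP$ the function $v\cdot u$ has no
zero on the circle, and
\[
\zeta(z^Nv\cdot u)=N-\sum_{j=0}^r\eps_jc_j\lfloor\chi_j/\pi\rfloor+\zeta(u_1).
\]
\end{lemma}

\begin{proof}
We have $v\cdot u=|v|\,u_1\,g(\theta,\phi_v(\theta))$, where
$g(\theta,\phi)=\cos\phi+K(\theta)\sin\phi$. Between grid points $K$ is
not real, so $g\ne0$ for every $\phi$. At a grid point,
\[
g(\theta_j,\phi)=\sin(\chi_j-\phi)/\sin\chi_j
\]
is real and nonzero for $\phi\in I_j=(\chi_j,\chi_j+\pi)$. This interval
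contains $\phi_v(\theta_j)$ by (\ref{adm}), which proves the first
claim. It also contains $(n_j+1)\pi$, where
$n_j=\lfloor\chi_j/\pi\rfloor$.

The strip $(\theta_j,\theta_{j+1})\times\R$, with the segments $I_j$ and
$I_{j+1}$ added on its two sides, is a convex set on which $g\neq0$. So
the change of $\arg g$ along the graph of $\phi_v$ can be computed along
any path in this set with the same ends. Move along $I_j$ to height
$(n_j+1)\pi$, then horizontally into the strip, then vertically to
height $(n_{j+1}+1)\pi$, then horizontally to $I_{j+1}$, and finally
along $I_{j+1}$. The function $g$ is real on all pieces except the
middle one. There $\arg g$ changes by $\eps_j\pi$ each time $\phi$
increases by $\pi$, so the total change is $\eps_j\pi(n_{j+1}-n_j)$.

By conjugate symmetry, the lower half of the circle contributes as much
as the upper half. Therefore
\[
\wind(v\cdot u)=\zeta(u_1)+\sum_{j=0}^{r-1}\eps_j(n_{j+1}-n_j)
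=\zeta(u_1)-\sum_{j=0}^r\eps_jc_jn_j,
\]
and (\ref{wind}) completes the proof.
\end{proof}

It remains to relate $\zeta(u_1)$, the number of unstable controller
poles, to $T$. The method is that of Hermitian forms in root location
\cite{KN} and in Pick interpolation. Let
\[
\Delta(\theta)=\eps_0\sin\theta\prod_{l=1}^{r-1}(\cos\theta-\cos\theta_l),
\qquad \Theta=\{0,\pm\theta_1,\dots,\pm\theta_{r-1},\pi\}.
\]
As a Laurent polynomial in $z$, $\Delta$ has poles of order $r$ at $0$
and $\infty$, and simple zeros at the $2r$ points of $\Theta$. It has
sign $\eps_j$ on $(\theta_j,\theta_{j+1})$, and its derivative in
$\theta$ satisfies $\Delta'(\pm\theta_j)=\eps_jc_j/(2w_j)$. Put
$\kappa(\pm\theta_j)=-\cot\chi_j$. For $f$ and $g$ of degree less than
$r$ we obtain
\begin{equation}\label{form}
2f^*T(\chi)\,g=\sum_{\theta\in\Theta}
\frac{\kappa(\theta)\,\overline{f(\theta)}\,g(\theta)}{\Delta'(\theta)}.
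\end{equation}

\begin{lemma}\label{pick}
Under the hypotheses of Lemma \ref{count},
$n_\le(T(\chi))\le\zeta(u_1)$.
\end{lemma}

\begin{proof}
Let $f\ne0$ have degree less than $r$ and vanish at the zeros of $u_1$
in the disk, with multiplicity. Put $\tilde f(z)=\overline{f(1/\bar z)}$.
The function $h=Kf\tilde f/\Delta$ is holomorphic on the closed disk,
except for poles of order at most one at the points of $\Theta$. It
vanishes at $0$, because $\tilde f$ has a pole of order less than $r$
there. The residue theorem for $h\,dz/(iz)$, with half residues on the
contour, gives
\[
\mathrm{p.v.}\!\int_{-\pi}^{\pi}\frac{K|f|^2}{\Delta}\,d\theta
=\pi i\sum_{\Theta}\frac{\kappa|f|^2}{\Delta'}=2\pi i\,f^*Tf .
\]
Take imaginary parts. Since $u$ is adapted, $\Im K/\Delta>0$ off
$\Theta$, and so $f^*Tf>0$. Thus $T$ is positive definite on a subspace
of dimension at least $r-\zeta(u_1)$.
\end{proof}

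This bound holds for controllers of every order. We now show that order
$r$ attains it.

\begin{lemma}\label{build}
If $\chi$ is admissible and $T(\chi)$ is nonsingular, then
(\ref{interp}) has an adapted solution $u$ of degree at most $r$ with
$\zeta(u_1)=n_\le(T(\chi))$.
\end{lemma}

\begin{proof}
First, the only real solution of (\ref{interp}) of degree less than $r$
is zero. For such a solution $u_2=\kappa u_1$ on $\Theta$, so
(\ref{form}) gives $2f^*Tu_1=\sum_\Theta\bar fu_2/\Delta'$ for all $f$.
This sum of residues is zero, because $\tilde fu_2/\Delta$ vanishes at
$0$ and at $\infty$. Hence $u_1=0$. Then $u_2$ vanishes on $\Theta$, so
$u_2=0$.

Next let $u^\#(z)=z^ru(1/z)$. We claim that there are nonzero real
solutions $u^+$ and $u^-$ of degree at most $r$ with
$(u^\pm)^\#=\pm u^\pm$. For pairs with either symmetry,
$e^{-ir\theta/2}u$ is real or purely imaginary, so each interior grid
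point imposes one real equation. The condition at $z=1$ is automatic
for $u^-$. The condition at $z=-1$ is automatic for $u^-$ when $r$ is
even, and for $u^+$ when $r$ is odd. So for even $r$ there are $r+1$
equations in $r+2$ unknowns for $u^+$, and $r-1$ equations in $r$
unknowns for $u^-$. For odd $r$ there are $r$ equations in $r+1$
unknowns in both cases. This proves the claim.

Let $\alpha,\beta\in\R^2$ be the coefficients of $z^r$ in $u^+$ and
$u^-$. They are linearly independent by the first paragraph. For real
$t\ne0$, the pair $u=u^++tu^-$ has constant term $\alpha-t\beta$ and
leading coefficient $\alpha+t\beta$. The coefficient of $\sin r\theta$
in $D_u$ is therefore
\[
\det(\alpha-t\beta,\ \alpha+t\beta)=2t\det(\alpha,\beta)\neq0 .
\]
Also $D_u$ vanishes on $\Theta$ by (\ref{interp}). By (\ref{D}), $D_u$
is a nonzero multiple of $\Delta$. Choose the sign of $t$ to make the
multiple positive. Then $u$ is adapted.

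On the circle $u^\#=z^r\bar u$. Hence $u^\#$ also solves
(\ref{interp}), and $\zeta(u_1^\#)=r-\zeta(u_1)$. Moreover $u^\#$ is
adapted to the grid with all signs reversed, whose matrix is $-T$.
Lemma \ref{pick}, applied to $u$ and to $u^\#$, gives
\[
n_\le(T)\le\zeta(u_1),\qquad n_\le(-T)\le r-\zeta(u_1).
\]
The left sides add up to $r$, so both inequalities are equalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a grid and a small $\eta>0$. The determinant of $T$ is a nonzero
polynomial in the numbers $\cot\chi_j$, since $\sum_jw_jC_j$ is positive
definite. So the open box with opposite corners $\chi(\eta)$ and
$\chi(\eta/2)$ contains an admissible $\chi$ with $T(\chi)$
nonsingular. By Lemma \ref{mono}, $\nu(\chi)=\nu^*$. Lemmas \ref{build}
and \ref{count} give a pair $u$ of degree at most $r$ such that, for
every $v\in\PP$, the polynomial $z^Nv\cdot u$ has no zero on the circle
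and exactly $N-\nu^*$ zeros inside. Hence $\nu^*\le N$, and $u$
stabilizes $\PP$ if $\nu^*=N$.

Conversely, let $u$ have degree at most $m$ and stabilize $\PP$, so
that $m\ge1$. The coefficients of $d$ in (\ref{D}) are polynomials in
those of $u$, and every $d$ of degree at most $m-1$ occurs (take
$u_1=1$). After a small perturbation of $u$, we may therefore assume
that $d$ has only simple zeros and that $d(\pm1)\ne0$. Let
$\theta_0<\dots<\theta_r$ be the zeros of $D_u$ in $[0,\pi]$. They are
simple, $r\le m$, and the signs of $D_u$ between them alternate.

At $\theta_j$ the vector $u$ is a complex multiple of a real vector. It
is nonzero because the zero of $D_u$ is simple. So (\ref{interp})
determines $\chi_j$ modulo $\pi$. By (\ref{stab}), the interval
$[\phi_-(\theta_j),\phi_+(\theta_j)]$ misses $\chi_j+\pi\mathbb{Z}$.
Hence $\theta_j$ is free, and $\chi_j$ can be chosen to satisfy
(\ref{adm}). We have obtained a grid to which $u$ is adapted.
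Multiplying $u$ by a rotation matrix close to the identity leaves $D_u$
unchanged and shifts every $\chi_j$ by the angle of rotation. So we may
assume that $\chi$ is admissible. Lemmas \ref{count}, \ref{pick} and
\ref{mono} now give
\[
N=\sum_j\eps_jc_j\lfloor\chi_j/\pi\rfloor-\zeta(u_1)\le\nu(\chi)\le\nu^*\le N.
\qedhere
\]
\end{proof}

The length of the grid found in this proof depends only on the zeros of
$D_u$. Combining the two halves of the proof gives a rule for reducing
the order of a controller.

\begin{corollary}\label{reduce}
Suppose that a controller $u$ of any order stabilizes $\PP$. If the
zeros of $D_u$ in $[0,\pi]$ are simple and exactly $\sigma$ of them lie
in $(0,\pi)$, then some controller of order $\sigma+1$ stabilizes $\PP$.
\end{corollary}

\section{Least-Order Design for a Single Plant}\label{single}

We say that a function $\rho$ on an interval has \emph{at most $\sigma$
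sign changes} if $\delta\rho\ge0$ almost everywhere for some real
polynomial $\delta\ne0$ of degree at most $\sigma$. After removing
factors of constant sign, we may assume that the zeros of $\delta$ are
simple and interior to the interval.

\begin{theorem}\label{signs}
The least order $m^*$ of a controller stabilizing the undamped plant
$b/a$ with $N\ge1$ modes is $1+\sigma^*$. Here $\sigma^*$ is the least
number of sign changes on $(0,\infty)$ of a function $\rho$, not almost
everywhere zero, such that $(1+\lambda)^{2N-2}\rho$ is integrable and
\begin{equation}\label{orth}
\int_0^\infty\lambda^ja(\lambda)\rho(\lambda)\,d\lambda
=\int_0^\infty\lambda^jb(\lambda)\rho(\lambda)\,d\lambda=0,
\qquad 0\le j\le N-2.
\end{equation}
\end{theorem}

We need a standard fact about moments. In it, and in the proof of the
theorem, polynomials in $\tau$ are evaluated at $\tau=\cos\theta$.

\begin{lemma}\label{density}
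Let $\delta\neq0$ be a real polynomial in $\tau$, and let $L$ be a
linear functional on the real polynomials of degree at most $2N-2$.
Suppose that $L(f)>0$ whenever $f\ne0$ and $\delta f\ge0$ on $[-1,1]$.
Then $L(f)=\int_0^\pi f\,\delta\,q\sin^2\theta\,d\theta$ for all $f$,
for some polynomial $q$ that is positive on $[-1,1]$.
\end{lemma}

\begin{proof}
The functionals of this form make up a convex cone in a
finite-dimensional space. If $L$ is not in the cone, there is $f\ne0$
with $L(f)\le0\le\int f\delta q\sin^2\theta\,d\theta$ for all positive
$q$. The second inequality forces $\delta f\ge0$, which contradicts the
hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{signs}]
Put $\hat\rho\,d\theta=(1+\lambda)^{2N-2}\rho\,d\lambda$. This preserves
the number of sign changes, counted now in the variable $\tau$.
Condition (\ref{orth}) says that $v\hat\rho$ is orthogonal on $[0,\pi]$
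to all polynomials in $\tau$ of degree at most $N-2$. Equivalently,
\begin{equation}\label{orth2}
\int_0^\pi v\,\frac{\hat\rho}{\sin\theta}\,\sin n\theta\,d\theta=0,
\qquad 1\le n\le N-1.
\end{equation}

Suppose that $u$ is stabilizing and has degree at most $m$. By
(\ref{stab}), the function $u/(v\cdot u)$ is holomorphic on the closed
disk and vanishes to order at least $N$ at $0$. Its Taylor coefficients
are real. On the circle,
\begin{equation}\label{imv}
\Im\frac{u}{v\cdot u}=(-v_2,v_1)\,\frac{D_u}{|v\cdot u|^2}.
\end{equation}
The left side is a nonzero sine series with no terms of order below
$N$. Hence $\hat\rho=\sin\theta\,D_u/|v\cdot u|^2$ is nonzero and
satisfies (\ref{orth2}). By (\ref{D}) it has at most $m-1$ sign changes.
This proves $m^*\ge1+\sigma^*$.

Conversely, let $\hat\rho\ne0$ satisfy (\ref{orth2}) and
$\delta\hat\rho\ge0$, where $\delta$ has degree $\sigma$ and has
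$\sigma$ simple zeros in $(-1,1)$. Pole placement \cite{Dorato} gives
$m^*\le2N-1$, so we may assume $\sigma<2N-2$. Apply Lemma
\ref{density} to $L(f)=\int f\hat\rho\,d\theta$. It shows that
(\ref{orth2}) still holds when $\hat\rho/\sin\theta$ is replaced by the
sine polynomial $\psi=\delta q\sin\theta$, where $q>0$. Thus $v\psi$ has
no terms of order below $N$, and
\[
(-v_2,v_1)\,\psi=\Im(z^Nu)
\]
for a real polynomial pair $u$. The polynomial $z^Nv\cdot u$ is then
real on the circle, so it is a constant $\gamma$.

Suppose that $\gamma=0$. Then $z^Nu=g\,(-v_2,v_1)$ for a real rational
function $g$. Since $v$ has no zeros and has a pole of order $N$ at
$0$, the function $g$ is a polynomial divisible by $z^{2N}$. Hence
$\psi=\Im g$ is orthogonal to $\delta\sin\theta$, which is a sine
polynomial of degree $\sigma+1<2N$. This is impossible, because their
product is $\delta^2q\sin^2\theta$.

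So $\gamma\ne0$, and $u$ is stabilizing. By (\ref{imv}),
$D_u=\gamma\psi$. Corollary \ref{reduce} now gives a stabilizing
controller of order $\sigma+1$.
\end{proof}

For a vibrating structure, the theorem determines $m^*$ to within a
factor of two from the signs of the modal gains. The upper bound below
corresponds to the classical practice of phase stabilizing each mode
\cite{Wie}. The lower bound says that no other design can save more
than half of these controller states.

\begin{corollary}\label{two}
Let $G(s)=\sum_{i=1}^Ng_i/(s^2+\lambda_i)$, where
$0\le\lambda_1<\dots<\lambda_N$ and the $g_i$ are real and nonzero. If
the sequence $g_1,\dots,g_N$ has $S$ sign changes, then
$(S+1)/2\le m^*\le S+1$.
\end{corollary}

\begin{proof}
By coprimeness, the polynomials $\lambda^ja$ and $\lambda^jb$ in
(\ref{orth}) span a hyperplane in the space of polynomials of degree at
most $2N-2$. This hyperplane is the kernel of
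\[
\ell(f)=\sum_i\ell_if(\lambda_i),\qquad
\ell_i=\frac1{a'(\lambda_i)b(\lambda_i)},
\]
because $\sum_i\lambda_i^j/a'(\lambda_i)=0$ for $j\le N-2$. Each
$\ell_i$ has the sign of $-g_i$.

Choose $\delta$ of degree $S$ with $\ell_i\delta(\lambda_i)>0$ for all
$i$. Suppose that $f\ne0$ has degree at most $2N-2$ and that
$\delta f\ge0$ on $[0,\infty)$. Then every term of $\ell(f)$ is
nonnegative. They cannot all vanish, since $f$ would have at least
$2N-1$ zeros. Lemma \ref{density}, rewritten in the variable $\lambda$,
represents $\ell$ by a function $\rho$ with $S$ sign changes. Hence
$m^*\le S+1$.

For the lower bound, take an optimal $\rho$, with $\delta\rho\ge0$ and
$\deg\delta=\sigma^*$. Then $\int f\rho\,d\lambda=\beta\ell(f)$ for some
constant $\beta$ and all $f$ of degree at most $2N-2$. Let
$J=\{i:\beta\ell_i\delta(\lambda_i)>0\}$. The polynomial
$f=\delta\prod_{i\in J}(\lambda-\lambda_i)^2$ must have degree greater
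than $2N-2$, since otherwise $\int f\rho\,d\lambda>0\ge\beta\ell(f)$. So
$2(N-|J|)\le\sigma^*+1$. Along $J$ the $g_i$ change sign at most
$\sigma^*$ times, and each other index adds at most two sign changes.
Hence $S\le2\sigma^*+1=2m^*-1$.
\end{proof}

For example, take any chain of $N$ masses joined by springs, forced at
one end and observed at the other. Then $b$ is constant, so
(\ref{orth}) forces at least $N-1$ sign changes. Since $S\le N-1$, we
get $m^*=N$. The case $N=2$ agrees with \cite{HO}.

\section{Infeasibility Certificate for All Orders}\label{any}

To rule out every order with Theorem \ref{main}, one must consider
grids of every length. When all frequencies are free, there is a
certificate whose size depends only on $N$.

\begin{theorem}\label{lower}
Let $\PP$ be a compact connected family of undamped plants with $N$
modes, and suppose that each value set $\VV(\omega)$, $\omega\ge0$,
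omits some real number. Then exactly one of the following holds.
\begin{enumerate}
\item[(i)] Some controller stabilizes all of $\PP$.
\item[(ii)] Some undamped plant $G_0$ with fewer than $N$ modes
satisfies $G_0(i\omega)\in\VV(\omega)$ for all $\omega\ge0$.
\end{enumerate}
\end{theorem}

The positivity condition in the proof comes from Rantzer and Megretski
\cite{RM}, and the idea of dualizing it from Ghulchak and Rantzer
\cite{GR}. The new points are that for even plants the uncertainty
needs no affine structure, and that the dual variable is itself a plant
of lower order.

\begin{proof}
Suppose that (ii) holds. Let $G_0$ have $N_0<N$ modes and vector $v_0$.
At each $\theta$ the phase of $v_0$ lies in a translate of the band by
a multiple of $\pi$. These translates are disjoint and closed, and
$\phi_{v_0}(\pi)=0$. So the phase lies in the band itself for all
$\theta$. If $u$ stabilizes $\PP$, then $e(\phi)\cdot u\ne0$ throughout
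the band. Deforming $\phi_{v_0}$ linearly into $\phi_v$, for some
$v\in\PP$, gives
\[
\wind(v_0\cdot u)=\wind(v\cdot u)=-N.
\]
By (\ref{wind}) the polynomial $z^{N_0}v_0\cdot u$ then has $N_0-N<0$
zeros in the disk, which is absurd. So (i) fails.

Now suppose that (i) fails. Let $\mathcal O$ be the set of continuous
functions $Y:[0,\pi]\to\R^2$ with $Y\cdot e(\phi_-)>0$ and
$Y\cdot e(\phi_+)>0$ everywhere. It is an open convex cone in the
uniform norm, and it contains $Y_0=e((\phi_-+\phi_+)/2)$. Since the band
has width less than $\pi$, each $Y\in\mathcal O$ satisfies $Y\cdot v>0$
for all $v\in\PP$.

Let $\mathcal S$ be the space of $\R^2$-valued cosine polynomials with
no terms of order below $N$. Every $Y\in\mathcal S$ equals $\Re(z^Nu)$
for a real polynomial pair $u$. If also $Y\in\mathcal O$, then
$z^Nv\cdot u$ has positive real part on the circle, hence on the disk,
and $u$ stabilizes $\PP$. Therefore $\mathcal O$ and $\mathcal S$ are
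disjoint.

By the Hahn--Banach theorem, there is a nonzero $\R^2$-valued measure on
$[0,\pi]$ that annihilates $\mathcal S$ and is nonnegative on
$\mathcal O$. Its cosine moments of order $N$ and higher vanish. Hence
it equals $h(\theta)\,d\theta$ for a cosine polynomial $h\ne0$ of degree
less than $N$.

We claim that $h(\theta)$ always lies in the closed convex cone spanned
by $e(\phi_-(\theta))$ and $e(\phi_+(\theta))$. If this fails at some
point, then there is $\xi\in\R^2$ with
$\xi\cdot h<0<\xi\cdot e(\phi_\pm)$ near that point. Let $\beta\ge0$ be
a nonzero continuous function supported there. For small $t>0$, the
function $\beta\xi+tY_0$ lies in $\mathcal O$ and has negative integral
against $h$. This contradiction proves the claim.

Write $h=(1+\lambda)^{1-N}(a_0(\lambda),b_0(\lambda))$, with polynomials
of degree less than $N$, and let $G_0$ be $b_0/a_0$ in lowest terms.
Then $G_0(i\omega)\in\VV(\omega)$ except possibly at the finitely many
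zeros of $h$, and hence everywhere by continuity. Since
$\phi_\pm(\pi)=0$, the function $G_0$ tends to $0$ at infinity. So it is
an undamped plant with fewer than $N$ modes, and (ii) holds.
\end{proof}

Finding $h$ is a convex feasibility problem in $2N$ real unknowns. If
$\PP$ is semialgebraic with rational data, then (ii) is a first-order
statement over the reals. By Tarski's theorem, the existence of a
stabilizing controller of unrestricted order is therefore decidable for
such families under the hypotheses of Theorem \ref{lower}.

The hypothesis on the value sets cannot be dropped. By passivity,
$s/(s+1)$ stabilizes all the plants
\[
G_t=\frac1{s^2+2+t}+\frac1{s^2+3+t},\qquad |t|\le\frac12 .
\]
However, $G_t(i\omega)$ equals the response of the one-mode plant
$2/(s^2+5/2)$ when $t^2+(5/2-\omega^2)t=1/4$, and this equation always
has a root with $|t|\le1/2$.

\section{Exact Tolerances and Fragility}\label{examples}

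The index takes a simple form when every plant in $\PP$ has
$b(\lambda)>0$ for all $\lambda\ge0$. A common negative sign can be
absorbed in $y$. Let $A_+(\lambda)$ and $A_-(\lambda)$ be the largest
and smallest values of $A=a/b$ over $\PP$. For $\theta<\pi$ we have
$0<\phi_v<\pi$ and $\cot\phi_v=A$, so all points are free.

Given a grid and $j<r$, put $\omega_j=\tan(\theta_j/2)$ and
$\lambda_j=\omega_j^2$. Let $\hat A_j=A_+(\lambda_j)$ if $\eps_j=1$, and
$\hat A_j=A_-(\lambda_j)$ otherwise. Let $n_+$ be the number of positive
squares of the quadratic form
\[
B(F)=-\sum_{j<r}\frac{\eps_j\hat A_j\,|F(i\omega_j)|^2}
{\prod_{l<r,\,l\ne j}|\lambda_j-\lambda_l|}
\]
on real polynomials $F(s)$ of degree at most $r-2$. We claim that
\begin{equation}\label{simple}
\nu^*=n_++1\ \mbox{ if }\eps_{r-1}=1,\qquad
\nu^*=n_+\ \mbox{ if }\eps_{r-1}=-1.
\end{equation}

Indeed, for small $\eta$ the integer $\lfloor\chi_j(\eta)/\pi\rfloor$ is
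$0$ if $j<r$ and $\eps_j=1$, and is $-1$ otherwise. So the sum in $\nu$
equals $r$ in the first case of (\ref{simple}) and $r-1$ in the second.
The term $j=r$ of $f^*T(\chi(\eta))f$ is $w_r\cot\eta\,|f(-1)|^2$. As
$\eta\downarrow0$, the remaining terms increase to a finite limit. On
the hyperplane $f(-1)=0$, substitute $f=(1+z)^{r-1}F(s)$ and use
$\cos\theta_j=(1-\lambda_j)/(1+\lambda_j)$. The limit becomes a positive
multiple of $B(F)$. Hence, for small $\eta$, the form $T$ has exactly
$n_+$ positive squares on the hyperplane. Since $\cot\eta\to+\infty$, it
has $n_++1$ on the whole space. Thus $n_\le(T)=r-1-n_+$, which proves
(\ref{simple}).

In the examples below $A(0)=0$. For $r=2$, $\eps_1=1$ and $F=1$ we then
have $B=-A_+(\lambda_1)/\lambda_1$. For $r=3$, $\eps_2=1$ and
$F=\alpha+\beta s$ we have
\begin{equation}\label{three}
(\lambda_2-\lambda_1)B=
\alpha^2\Big(\frac{A_-(\lambda_1)}{\lambda_1}-\frac{A_+(\lambda_2)}{\lambda_2}\Big)
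+\beta^2\big(A_-(\lambda_1)-A_+(\lambda_2)\big).
\end{equation}

\paragraph{Two masses.}
With masses $m_1,m_2$ and stiffness $k$, the benchmark has
$A=\lambda(m_1m_2\lambda/k-m_1-m_2)$. Over any compact connected set of
positive parameters, $A_+(\lambda_1)<0$ for small $\lambda_1$. So one
second-order controller stabilizes the whole set. For two masses, the
least order places no limit on the uncertainty compatible with
stability.

\paragraph{Three masses.}
A chain of three unit masses with common stiffness $k$, forced at one
end and observed at the other, has
$G=k^2/(s^2(s^2+k)(s^2+3k))$. Its least order is three. We show that
\emph{one third-order controller stabilizes the chain for all
$k\in[1,R]$ if and only if}
\[
R<\frac{5+2\sqrt7}{3}\approx3.4305 .
\]
It is enough to treat $R\ge3$. After a change of sign, $A$ is
$A_k(\lambda)=\lambda\,q(\lambda/k)$, where $q(t)=(t-1)(t-3)$. By
convexity of $q$ we have $A_+=\max(A_1,A_R)$, and this is nonnegative
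because $R\ge3$. By (\ref{simple}), order three suffices exactly when
(\ref{three}) can be made positive definite. As $A_+\ge0$, this amounts
to
\begin{equation}\label{ineq}
A_-(\lambda_1)>A_+(\lambda_2)\quad\mbox{for some }0<\lambda_1<\lambda_2.
\end{equation}

Inequality (\ref{ineq}) requires $A_-(\lambda_1)>0$, which excludes
$\lambda_1\in[1,3R]$. It also excludes $\lambda_1>3R$, where $A_1$ is
increasing. So $\lambda_1<1$, and there $A_-=A_1$. On $[0,1]$ the cubic
$A_1$ increases to its maximum $H$ at $t_1=(4-\sqrt7)/3$. Its only other
point with value $H$ is $t_2=4-2t_1$. Thus (\ref{ineq}) forces
$t_1<\lambda_2<t_2$, and then $\lambda_1=t_1$ is the best choice.

Therefore (\ref{ineq}) is solvable exactly when $A_R<H$ somewhere in
$(t_1,t_2)$. On this interval $A_R$ is concave, and $A_R(t_1)>H$. So the
condition is $A_R(t_2)<H$, that is, $q(t_2/R)<q(t_2)$. By the symmetry
of $q$ about $2$, this means $t_2/R>4-t_2=2t_1$. Finally,
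$t_2/(2t_1)=(5+2\sqrt7)/3$.

This limit is due to the order alone. A response inside the value sets
is nonzero and is $O(\omega^{-6})$, which is impossible with fewer than
three modes. By Theorem \ref{lower}, every finite $R$ can be handled by
some controller.

\paragraph{Inverted pendulum.}
A cart of mass $m_1$ carries an upright massless rod of length $l$ with
a point mass $m_2$ at its tip. The input is the force on the cart and
the output is the position of the cart. With gravity $g$, the linearized
plant is
\[
G=\frac1{s^2\mu(\lambda)},\qquad
\mu(\lambda)=m_1+\frac{m_2}{1+\lambda l/g}.
\]
It has two modes. Let $(m_1,m_2,l)$ range over any compact connected set
of positive triples. Then \emph{one controller stabilizes the family if
and only if}
\begin{equation}\label{cart}
\min\,(m_1+m_2)>\max\,m_1,
\end{equation}
\emph{and in that case the least order is three.} The range of lengths
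plays no role.

To see this, change sign so that $A=\lambda\mu$. Then
$A_-(\lambda)/\lambda\to\min(m_1+m_2)$ as $\lambda\to0$, and
$A_+(\lambda)/\lambda\to\max m_1$ as $\lambda\to\infty$. Under
(\ref{cart}), the coefficient of $\alpha^2$ in (\ref{three}) is positive
for small $\lambda_1$ and large $\lambda_2$. This gives a grid of length
three and index two. Since $A_+>0$ on $(0,\infty)$, formula
(\ref{simple}) shows that shorter grids have index at most one.

If (\ref{cart}) fails, choose $c$ with $\min(m_1+m_2)\le c\le\max m_1$.
For every $\lambda\ge0$ the family contains a plant with
$\mu(\lambda)\le c$ and a plant with $\mu(\lambda)\ge c$. By
connectedness it contains one with $\mu(\lambda)=c$. So the free mass
$G_0=1/(cs^2)$ is a certificate in Theorem \ref{lower}.

When both masses are scaled by a common factor, (\ref{cart}) gives the
gain margin $(m_1+m_2)/m_1$. This is the squared ratio of the unstable
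pole to the unstable zero, in agreement with \cite{KT}.

\section{Concluding Remarks}\label{conclusions}

For an undamped plant, a closed-loop pole can reach the imaginary axis
only at a frequency where the Nyquist plot of the controller meets the
real axis. Our main contribution is to show that, for a compact
connected family, these frequencies and one sign are the only design
choices that matter for stabilization. Once they are fixed, the best
values of the controller there are read off the edges of the band, and
the least order compatible with the crossings does as well as any
higher order.

The results have two direct consequences for damped structures. A
controller that stabilizes $\PP$ continues to work when sufficiently
small damping is added. Also, a structure whose damping matrix is
$2\beta$ times its mass matrix has a transfer function that is even in
$s+\beta$. For fixed $\beta$, our theorems therefore determine which
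orders achieve a decay rate greater than $\beta$.

We do not treat other decay rates, several inputs or outputs,
disconnected families, or controllers that are nonlinear or
time-varying. The choice of the grid in Theorem \ref{main} is in general
a nonconvex problem, and we make no claim that it can be solved in
polynomial time. It also remains to find a certificate of bounded size,
like that of Theorem \ref{lower}, for families in which some
frequencies are not free.

\end{document}
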